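# Phase Transitions in the Approach of a Random Pure State to the Ceiling of Each Rényi Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rényi entanglement entropies $S_2,\dots,S_{n-1}$ impose a ceiling on $S_n$. For a Haar-random pure state of two $N$-dimensional systems, we study the distance $F_n$ to this ceiling, measured on rescaled moments: $F_2$ is the excess purity and $F_3$ is the antiflatness. For each fixed $n$ and large $N$, we compute the left large deviation function for $F_n\le 2^{-n}$, prove that this regime ends in a third-order transition, and compute the right tail. For the antiflatness we also solve the intermediate regime. Below its transition, two thirds of the eigenvalues form a separate band and the purity locks at $3/(2N)$. For $n\ge4$ the optimal spectrum below the transition is not unique. If $n\geq 4$ divides $N$ and $F_n\to0$ at fixed $N$, the conditioned spectrum stays random. For even $n$ it is that of a maximally entangled state tensored with a Haar-random state of local dimension $n/2$.

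---

The shape of an entanglement spectrum carries information that no single entropy reveals. Stabilizer states, for instance, have flat spectra, and the *antiflatness* ${\rm Tr}\rho_A^3-({\rm Tr}\rho_A^2)^2$ of a reduced density matrix $\rho_A$ is used to detect nonstabilizerness [1,2]. The usual benchmark for such quantities is a random pure state, whose entropy is within a constant of its maximum $\ln N$ [3].

Nadal, Majumdar and Vergassola [4,5] computed how unlikely it is for a Rényi entropy to come much closer to $\ln N$, and found a third-order transition along the way. However, $\ln N$ is the relevant bound only if nothing else is known. Given $S_2$, the bound on $S_3$ is $S_2$, and every flat spectrum attains it, whatever its rank. Given $S_2$ and $S_3$, there is a sharper bound on $S_4$, and so on. In this Letter we ask how likely a random state is to approach each of these ceilings, and what it looks like when it does.

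Let $|\psi\rangle$ be Haar distributed in $\mathbb C^N\otimes\mathbb C^N$. The eigenvalues $\lambda_i$ of $\rho_A$ have density proportional to $\Delta(\lambda)^2=\prod_{i<j}(\lambda_i-\lambda_j)^2$ on the simplex [3,6]. Put $x_i=N\lambda_i$ and $\mu_N=N^{-1}\sum_i\delta_{x_i}$, and write $m_q$ for the moments of a measure. For $\mu_N$ we have $m_1=1$ and $S_q=\ln N-(q-1)^{-1}\ln m_q$.

Fix an integer $n=2r+\alpha\ge2$, with $\alpha\in\{0,1\}$. Let $\mathcal P_n$ be the set of polynomials $P(x)=x^\alpha p(x)^2$ with $p$ real and monic of degree $r$. For a probability measure $\mu$ on $[0,\infty)$ define

$$F_n[\mu]=\min_{P\in\mathcal P_n}\int P\,d\mu ,\qquad F_n=F_n[\mu_N]. \tag{1}$$

The difference $m_n-F_n$ depends only on $m_1,\dots,m_{n-1}$, and it is the least $n$-th moment of a measure on $[0,\infty)$ with these lower moments [7]. Thus $F_n$ measures how far $S_n$ lies below its ceiling. The first two cases are

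$$F_2=N\,{\rm Tr}\rho_A^2-1,\qquad F_3=N^2\left[{\rm Tr}\rho_A^3-({\rm Tr}\rho_A^2)^2\right].$$

Typically $\mu_N$ is close to $\sigma_1$, where $\sigma_f$ denotes the Marchenko–Pastur law of mean $f$, with density $(2\pi f)^{-1}\sqrt{(4f-u)/u}$ on $[0,4f]$. The monic orthogonal polynomials of the semicircle law have unit norm, so the substitution $x=y^2$ gives the typical value $F_n[\sigma_1]=1$.

Large deviations of the purity and of a single Rényi entropy have been studied in detail [4,5,8,9], and these works cover $n=2$. For the antiflatness, the Haar mean and the distribution for two qubits are known [2,10]. We know of no large deviation function for $F_n$ with $n\ge3$. The new difficulty is that $F_n$ is concave in $\mu$, so the Coulomb gas problem is no longer convex and a saddle point need not be the minimum.

Our results are as follows. Let $E[\mu]=-\iint\ln|x-y|\,d\mu(x)\,d\mu(y)$ and

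$$\Phi_n(f)=\min\left\{E[\mu]-\tfrac12:\ m_1=1,\ F_n[\mu]\le f\right\}. \tag{2}$$

For fixed $n$ and $f>0$ we show that ${\rm Prob}(F_n\le f)=e^{-N^2\Phi_n(f)+o(N^2)}$. On this event, $\mu_N$ and its moments of order below $n$ concentrate on the set of minimizers of (2). The values $f=2^{-n}$ and $f=1$ separate three regimes.

**(A)** *For all $f>0$,*

$$\Phi_n(f)\ \ge\ \Phi_n^{I}(f):=-\frac1n\ln f-\frac{n-1}{2n}, \tag{3}$$

*with equality if and only if $f\le2^{-n}$. In that range the minimizers are exactly the densities*

$$\rho_P(x)=\frac{|P'(x)|}{2\pi nf}\sqrt{\frac{4f-P(x)}{P(x)}},\qquad 0\le P(x)\le 4f, \tag{4}$$

*where $P\in\mathcal P_n$ has roots of mean $1$ and the complex preimage $P^{-1}([0,4f])$ lies in $[0,\infty)$. The moments of $\rho_P$ of order below $n$ equal those of the roots of $P$. For $f<2^{-n}$ the minimizers form a family with $r-1$ parameters.*

For the antiflatness, the only such polynomial is $P=x(x-\frac32)^2$. For every $f<1/8$ the spectrum therefore has two bands, holding one third and two thirds of the eigenvalues, and $S_2=\ln(2N/3)+o(1)$. A random state conditioned to be nearly flat is thus far from maximally entangled. For small $f$, flatness costs about $f^{N^2/3}$, whereas maximal entanglement costs about $f^{N^2/2}$.

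**(B)** *The transition at $2^{-n}$ is of third order. If $f=2^{-n}(1+\eta)$ and $\eta\downarrow0$, then*

$$\Phi_n(f)-\Phi^I_n(f)\sim K_n\eta^3,\qquad K_n=\frac n{24}\Big(\sum_{j=1}^{n-1}\sin^3\frac{\pi j}n\Big)^{-2}. \tag{5}$$

**(C)** *For $n=3$ and $1/8\le f\le1$, the function $\Phi_3$ is given parametrically, with $0\le t\le4/3$, by*

$$f=\frac{AB^2}{256(t+2)^3},\qquad \Phi_3=\ln\frac{4(t+2)}B-\frac12+\frac{243t^4+72t^3+90t^2-48t+32}{12B^2}, \tag{6}$$

*where $A=16+36t+6t^2-9t^3$ and $B=4+3t+3t^2$. The minimizer is unique, and its support is one interval starting at the origin.*

**(D)** *For $f>1$,*

$$\ln{\rm Prob}(F_n\ge f)\sim-(f-1)^{1/n}N^{1+1/n}. \tag{7}$$

*Conditionally on this event, with probability tending to one, a single $x_i$ is asymptotic to $[(f-1)N]^{1/n}$ and the others are $o(N^{1/n})$.*

For $n\ge4$, the energy in (A) does not select a spectrum. We can determine how the choice is made at the end of the left tail.

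**(E)** *Fix $N=nk$ with $k$ a positive integer, and let $f\to0$. Then ${\rm Prob}(F_n\le f)\sim C f^{N^2/n-r/2}$ for some $C=C(n,N)>0$. Conditionally on $F_n\le f$, the spectrum of $\rho_A$ converges in law to one with $\alpha k$ zeros and $r$ values $\pi_l/(2k)$, each repeated $2k$ times. The vector $(\pi_1,\dots,\pi_r)$ has density on the simplex proportional to*

$$\Delta(\pi)^2\prod_{l=1}^r\pi_l^{\alpha/2}. \tag{8}$$

For even $n$, (8) is the Schmidt law of a Haar state in $\mathbb C^r\otimes\mathbb C^r$, so the ensemble reappears inside its own tail. For $n=2$, Eqs. (3) and (5) reproduce the critical point $m_2=5/4$ and the jump in the third derivative found in [4], whose rate functions are normalized to be half of ours.

The proofs begin with the reduction to (2). Let $X$ be an $N\times N$ matrix of independent complex Gaussians of variance $1/N$. The spectral measure of $XX^\dagger$ obeys a large deviation principle in the weak topology, with speed $N^2$ and good rate function $E+m_1-\frac32$ [11]. The same holds when the spectrum is conditioned to lie in $[0,K]$ with $K>4$, an event whose probability tends to one. Dilated to mean one, this spectral measure has the law of $\mu_N$ and is independent of the dilation factor [6].

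We need a compactness remark. Suppose that $\mu_j\to\mu$ weakly, that $\mu$ has infinite support, and that $\int x^\alpha p_j^2\,d\mu_j\le f$. The polynomials $p_j$ are then bounded, since otherwise a normalized limit would be a nonzero polynomial $p$ with $\int x^\alpha p^2d\mu=0$. Hence the $n$-th moments of $\mu_j$ are bounded, the lower moments converge, and $F_n[\mu]\le f$. The closure of the constraint set in (2) therefore adds only measures of infinite energy. Since $E$ is lower semicontinuous on the compact set $\{m_1\le1\}$, the minimum is attained.

The event $1\le N^{-1}{\rm Tr}XX^\dagger\le2$ has probability tending to $1/2$. On it, the large deviation upper bound gives the upper bound in terms of (2), also after intersection with any closed set of measures.

For the lower bound, take a minimizer $\mu$ and its optimal $P=x^\alpha p^2$. Here $p$ is an orthogonal polynomial of $x^\alpha d\mu$, so by interlacing its largest root $y$ is at least $m_{\alpha+1}/m_\alpha\ge1$. Mix $\mu$ with a little of the uniform law on a short interval $[y,y+\delta]$, and then truncate to a compact interval. At an arbitrarily small cost in the rate, this gives $\int P\,d\mu<fm_1^n$. That condition is open among measures on $[0,K]$, and the lower bound follows. The two bounds together give concentration on the minimizers.

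We also use standard potential theory [12]. On signed measures $\nu$ in the plane with total mass zero, finite energy and a finite first moment, $\|\nu\|^2:=E[\nu]$ is positive definite. For smooth compactly supported $\chi$,

$$\|\nu\|^2\ge2\int\chi\,d\nu-\frac1{2\pi}\int_{\mathbb C}|\nabla\chi|^2 . \tag{9}$$

*Regime I:* Pulling back an equilibrium measure by a polynomial is a classical way to solve multi-cut models with a given potential [13,14]. We allow the pull-back to leave the real axis, which gives a bound valid for all $P$ at once.

Given $P\in\mathcal P_n$, draw $u$ from $\sigma_f$ and choose uniformly one of the $n$ complex solutions of $P(z)=u$. Call its law $\omega$. Factorizing $P(x)-u$ gives

$$\int\ln|x-z|\,d\omega(z)=\frac1n\int\ln|P(x)-u|\,d\sigma_f(u).$$

The equilibrium conditions for $\sigma_f$ state that $2\int\ln|u'-u|\,d\sigma_f(u)\le u'/f-2+2\ln f$ for $u'\ge0$, with equality on $[0,4f]$. In particular $E[\omega]=(\frac12-\ln f)/n$. Expanding $\|\mu-\omega\|^2$ now yields, for $\mu$ of finite energy on $[0,\infty)$,

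$$E[\mu]-\frac12\ \ge\ \Phi_n^I(f)+\|\mu-\omega\|^2+\frac1n\Big(1-\frac1f\int P\,d\mu\Big). \tag{10}$$

Equality holds if $P\le4f$ on the support of $\mu$.

This proves (3), and shows that equality in (3) requires $\mu=\omega$. By Newton's identities, the power sums of order below $n$ of the roots of $P-u$ do not depend on $u$. So $\omega$ has the same moments of order below $n$ as the roots of $P$, while $\int P\,d\omega=f$. Hence $\omega$ is allowed in (2) exactly under the conditions on $P$ in (A), and its density is then (4).

It remains to decide when such a $P$ exists. With $T_n$ the Chebyshev polynomial, set

$$P_0(x)=2^{1-n}[1+T_n(x-1)].$$

This polynomial belongs to $\mathcal P_n$, its roots have mean $1$, and $P_0^{-1}([0,2^{2-n}])=[0,2]$. It therefore works for every $f\le2^{-n}$. If $f<2^{-n}$, so does every nearby $P\in\mathcal P_n$ whose roots have mean $1$, because its local maxima on $[0,\infty)$ exceed $4f$. This gives the $r-1$ parameters.

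The converse is a case of a known inequality between capacity and moments [15], which has a short proof here. Suppose $P$ satisfies the conditions in (A). Let $\omega_0$ be the pull-back of the arcsine law on $[0,4f]$. It lives on $[0,\infty)$, has mean $1$, and satisfies $\int\ln|z-x|\,d\omega_0(x)\ge n^{-1}\ln f$ for all complex $z$. For ${\rm Im}\,z>0$ put

$$\varphi(z)=\exp\frac12\int\left[\ln(z-\sqrt x)+\ln(z+\sqrt x)\right]d\omega_0(x).$$

Then ${\rm Im}\,\varphi>0$ and $|\varphi|^2\ge f^{1/n}$. Consequently

$$\varphi+\frac{f^{1/n}}{\varphi}=z+\frac{f^{1/n}-1/2}z+O(z^{-3})$$

has nonnegative imaginary part. By the Nevanlinna representation, that imaginary part is at least ${\rm Im}\,z$, so $f\le2^{-n}$. This proves (A).

At $f=2^{-n}$ the same representation forces $\varphi+1/(2\varphi)=z$. This determines $\omega_0$, and hence $P$ up to an additive constant. Since the minimum of $P$ on $[0,\infty)$ is zero, $P_0$ is the only optimal polynomial at the critical point.

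*The transition:* Let $f=2^{-n}(1+\eta)$. The local maxima of $P_0$ on $[0,\infty)$ are at $1+\cos(2\pi j/n)$ for $j=1,\dots,n-1$. This list contains each interior maximum twice and, for even $n$, the origin once. For $P\in\mathcal P_n$ near $P_0$, let $\zeta_j$ be the corresponding maxima, write $M_j=P(\zeta_j)=4f(1-\eta_j)$, and let $b$ be the mean of the roots.

A variation $\delta P=2x^\alpha p\,\delta p$ at $P_0$ vanishes at the roots of $P_0$ and has $\delta M_j=\delta P(\zeta_j)$. Since $\deg\delta p<r$, the values $M_1,\dots,M_r$ are local coordinates on $\mathcal P_n$. Expansion in Chebyshev polynomials shows that any polynomial $g=g_nx^n+\cdots$ of degree at most $n$ satisfies

$$\frac1{2n}\sum_{l=0}^{2n-1}(-1)^lg\Big(1+\cos\frac{\pi l}n\Big)=2^{1-n}g_n .$$

Apply this to $g=(2-x)\delta P$, for which $g_n=n\,\delta b$. It gives $n\,\delta b=\sum_jw_j\,\delta\ln M_j$, where $w_j=\frac2n\sin^2(\pi j/n)$ and $\sum_jw_j=1$. Thus, as $P\to P_0$,

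$$n\ln b=\sum_{j=1}^{n-1}(w_j+o(1))\ln[(1+\eta)(1-\eta_j)]. \tag{11}$$

The measure $\omega$ leaves $[0,\infty)$ only near those $\zeta_j$ with $\eta_j>0$. Near such a point use the variable $s=(P(z)-M_j)/(4f\eta_j)$. The map $z\mapsto s$ has two sheets, or one at the origin, so there is one sheet for each index $j$. Locally, $s\le0$ corresponds to $z\in[0,\infty)$. On each sheet the escaping charge is

$$n^{-1}\eta_j^{3/2}(1+o(1))\,\tau,\qquad d\tau=\frac2\pi\sqrt{1-s}\,ds\quad\text{on }[0,1].$$

The Green energy of $\tau$ in $\Omega=\mathbb C\setminus(-\infty,0]$ is

$$\iint\ln\left|\frac{\sqrt s+\sqrt{s'}}{\sqrt s-\sqrt{s'}}\right|d\tau(s)\,d\tau(s')=\frac13 .$$

Indeed, with $\sqrt s=\cos a$ the kernel is $4\sum_{l\ {\rm odd}}l^{-1}\cos la\cos la'$, and $d\tau=\pi^{-1}(\cos a-\cos3a)\,da$ on $[0,\pi/2]$. The Green energy has two standard descriptions [12]:

$$\frac13=\inf_{\tau'}\|\tau-\tau'\|^2=\sup_{h\in C_c^\infty(\Omega)}\Big(2\int h\,d\tau-\frac1{2\pi}\int|\nabla h|^2\Big). \tag{12}$$

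Here $\tau'$ runs over compactly supported positive measures on $(-\infty,0]$ with the mass of $\tau$. Truncations of the balayage of $\tau$ approach the infimum.

For the upper bound in (5), choose $\eta_j$ proportional to $\sin(\pi j/n)$ with $\sum_jw_j\eta_j=\eta$. Then $\sum_j\eta_j^3=3n^2K_n\eta^3$, and $b=1+o(\eta)$ by (11). On every sheet, replace the escaping charge by the multiple of a fixed $\tau'$ with the same mass. This turns $\omega$ into a probability measure $\mu$ on $\{x\ge0:P(x)\le4f\}$.

Each modification is neutral and shrinks to a point. Interactions between different maxima, and conformal changes of local coordinate, therefore contribute $o(\eta^3)$ to the energy. Lifting through $z\mapsto z^2$ doubles the energy exactly. Hence

$$\|\mu-\omega\|^2=\big(3\|\tau-\tau'\|^2+o(1)\big)K_n\eta^3 .$$

Also $\tilde f:=\int P\,d\mu=f+O(\eta^{5/2})$ and $m_1=1+o(\eta)$. Equality holds in (10), so

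$$E[\mu]-\tfrac12=\Phi_n^I(\tilde f)+\|\mu-\omega\|^2+O(\eta^5).$$

Dilating $\mu$ to mean one adds $\ln m_1$ to both $E$ and $\Phi^I_n$. We obtain an upper bound at the point $\tilde f/m_1^n=2^{-n}(1+\eta+o(\eta))$. This point is continuous in $\eta$, so it covers a right neighborhood of $2^{-n}$. Optimizing over $\tau'$ gives the constant $K_n$.

For the lower bound, let $\mu$ be a minimizer and $P$ its optimal polynomial. Compactness and uniqueness at the critical point give $P\to P_0$ as $\eta\to0$. By (10) and the upper bound, $\|\mu-\omega\|=O(\eta^{3/2})$.

Let $\chi$ be ${\rm Re}\,z$ times a smooth cutoff with values in $[0,1]$ that equals $1$ on $|z|\le3$. Applying (9) to multiples of $\chi$ gives

$$b=\int\chi\,d\omega\le\int\chi\,d\mu+O(\eta^{3/2})\le1+O(\eta^{3/2}).$$

By (11), the positive parts $\eta_j^+$ then satisfy $\sum_jw_j\eta_j^+\ge(1-o(1))\eta$.

Now apply (9) to $\nu=\omega-\mu$, with $\chi=n^{-1}\eta_j^{3/2}h(s)$ near each $\zeta_j$ having $\eta_j>0$, and $\chi=0$ elsewhere. This $\chi$ vanishes on $[0,\infty)$, and the Dirichlet integral is conformally invariant. Equation (12) and Hölder's inequality give

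$$\|\mu-\omega\|^2\ge\frac{1-o(1)}{3n^2}\sum_j(\eta_j^+)^3\ge\frac{(1-o(1))\,\eta^3}{3n^2\big(\sum_jw_j^{3/2}\big)^2}=(1-o(1))K_n\eta^3 .$$

With (10), this proves (B).

*Regime II:* Let $n=3$ and $1/8<f<1$. We relax the constraint in (2) to $m_1\le1$, and show at the end that it is saturated. Let $\mu$ be a minimizer. Its optimal polynomial is $P=x(x-c)^2$ with $c=m_2/m_1$.

For this fixed $P$, the measure $\mu$ solves a convex problem with two strictly feasible linear constraints. It is therefore the equilibrium measure on $[0,\infty)$ of a potential $V=vx+\kappa P$ with $v,\kappa\ge0$, and a positive multiplier implies that its constraint is saturated. If $\kappa=0$, then $\mu=\sigma_1$, which has $F_3=1>f$. Hence $\kappa>0$, and the dilation-invariant ratio $F_3[\mu]/m_1^3$ exceeds $1/8$.

Dilate so that $\kappa=1$, and put $\zeta=c/3$ and $G(z)=\int(z-x)^{-1}d\mu(x)$. Stationarity under $x\mapsto x+\epsilon\xi(x)$, with $\xi(0)=0$, reads

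$$\iint\frac{\xi(x)-\xi(y)}{x-y}\,d\mu(x)\,d\mu(y)=\int\xi V'\,d\mu .$$

Since $\int x(x-c)\,d\mu=0$, the choices $\xi=x$ and $\xi=x^2$ give

$$1=vm_1+3F_3[\mu],\qquad 2m_1=vcm_1+\int(3x+2c)P\,d\mu . \tag{13}$$

The second identity implies $v\zeta<2/3$. The choice $\xi=x/(z-x)$ gives

$$R:=z(V'-2G)^2=zV'^2-4Q,$$

where

$$V'=v+3(z-\zeta)(z-3\zeta),\qquad Q=v+3(z-\zeta)(z-3\zeta+m_1).$$

The density of $\mu$ is $(2\pi)^{-1}\sqrt{(-R)_+/x}$. Because $Q(0)=v+c(c-m_1)>0$, the support starts at the origin. Note also that

$$R(\zeta)=v(v\zeta-4)\le0 . \tag{14}$$

Suppose that the support has a gap. The function $V(x)-2\int\ln|x-y|\,d\mu(y)$ has a maximum at some $\gamma$ inside it. With $g=G(\gamma)$ and $d=\gamma-\zeta$, we have

$$V'(\gamma)=2g,\qquad 6(d-\zeta)=V''(\gamma)\le2G'(\gamma)<0 .$$

Thus $|d|<\zeta$. Moreover $R=(z-\gamma)^2D(z)$ for a polynomial $D$, and $D(\gamma)\ge0$ because $R\ge0$ in the gap. The conditions $R(\gamma)=R'(\gamma)=0$ determine

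$$Q=zg^2+6\gamma g(d-\zeta)(z-\gamma)+3(z-\gamma)^2,$$

$$D=9z(z+d-3\zeta)^2+12gz+24g(d-\zeta)-12 .$$

The identity $Q(\zeta)=V'(\zeta)$ then becomes

$$g(\zeta g-2)=6d(\zeta-d)(1-\gamma g).$$

If $g$ and $d$ are both negative, the two sides have opposite signs. If both are positive, then $2g=V'(\gamma)<v$, so $\zeta g<\gamma g<v\zeta<1$, and again the signs are opposite. Hence $gd\le0$. For $d\ne0$ it follows that

$$D(\zeta)-D(\gamma)=9d^2(5\zeta-4d)-12gd>0 .$$

This gives $R(\zeta)>0$, contrary to (14).

If $d=0$, then $R(\zeta)=0$, so $v=g=0$ and $Q=3(z-\zeta)^2$. Thus $m_1=2\zeta$. The inequality $D(\gamma)\ge0$ and (13) now give $F_3[\mu]=1/3\le\zeta^3=m_1^3/8$, which is again a contradiction. The support is therefore a single interval.

Dilate this interval to $[0,4]$, and set $x=2+2\cos\theta$ and $c_l=\int\cos l\theta\,d\mu$. The expansion $\ln|x-x'|=-2\sum_{l\ge1}l^{-1}\cos l\theta\cos l\theta'$ gives

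$$E[\mu]=2\sum_{l\ge1}\frac{c_l^2}{l},\qquad V={\rm const}-4\sum_{l\ge1}\frac{c_l}{l}\cos l\theta .$$

Since $V$ is cubic with positive leading coefficient, $c_l=0$ for $l>3$ and $a:=-c_3>0$. Write $c_2=-ta$. The density is bounded near $x=4$, so $c_1=-\frac12+(1+t)a$. Reading off coefficients and moments, we get $\kappa=2a/3$, $c=3(4-t)/4$, and

$$m_1=1+(2t+2)a,\qquad m_2=2+(6t+8)a,\qquad m_3=5+(18t+28)a .$$

The condition $m_2=cm_1$ now yields

$$a=\frac{4-3t}{2B},\qquad m_1=\frac{4(t+2)}B,\qquad F_3[\mu]=\frac A{4B}.$$

Positivity of $a$ gives $t<4/3$. At $x=c/3$ the density is a positive multiple of $t(32+12t+3t^2)$, so $t\ge0$. The value $t=0$ is excluded because it gives $F_3[\mu]/m_1^3=1/8$. At the present scale, the first identity in (13) reads

$$vm_1=1-3\kappa F_3[\mu]=\frac{9t^2(t+2)(t+12)}{4B^2}>0 .$$

So the original measure had mean one and solves (2). We conclude that $f=F_3[\mu]/m_1^3$ and $\Phi_3=E[\mu]+\ln m_1-\frac12$, which is (6).

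On $[0,4/3]$ we have $A'>0$ and $2B'/B\ge3/(t+2)$. Hence $f$ is strictly increasing in $t$, and the minimizer is unique. The endpoints are covered by (A) and by $\sigma_1$, which proves (C). As a check, expanding (6) at $t=0$ gives $K_3=2/27$, in agreement with (5).

*Regime III:* The single detached eigenvalue is the mechanism found in [4,5]. We use Borell's isoperimetric argument [16]; see [17] for large deviations of traces of random matrices.

Let $\mathcal G$ be the set of matrices $Y$ of operator norm at most $3$ for which the first $n$ normalized moments of $YY^\dagger$ are within $\epsilon_N$ of those of $\sigma_1$. Choose $\epsilon_N\to0$ slowly. Then $X$ lies in $\mathcal G$ with probability tending to one, and so does $X$ with its entry $X_{11}$ set to zero.

Let $Y\in\mathcal G$, and let $H$ have Hilbert–Schmidt norm $\|H\|_2=O(N^{1/(2n)})$. Expand ${\rm Tr}[(Y+H)(Y+H)^\dagger]^l$ for $l\le n$. A term with one factor $H$ or $H^\dagger$ is $O(\sqrt N\|H\|_2)$, and a term with $j\ge2$ such factors is $O(\|H\|_2^j)$. These are $o(N)$ unless $j=2n$. The state defined by $Y+H$ therefore has

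$$F_n=1+N^{-1}{\rm Tr}(HH^\dagger)^n+o(1). \tag{15}$$

Gaussian isoperimetry gives ${\rm Prob}[{\rm dist}(X,\mathcal G)^2>yN^{1/n}]\le e^{-yN^{1+1/n}}$. Taking $y^n<f-1$ proves the upper bound in (7). For the lower bound take $y^n>f-1$ and require $y\le N^{-1/n}|X_{11}|^2\le2y$. This event is independent of the other entries, and its probability is asymptotic to $e^{-yN^{1+1/n}}$.

Finally, put $y=(f-1)^{1/n}$ and condition on $F_n\ge f$. The two bounds show that, with probability tending to one, $X=Y+H$ with $\|H\|_2^2\le(y+o(1))N^{1/n}$. By (15), one singular value of $H$ carries asymptotically all of this norm. Weyl's inequalities complete the proof of (D).

*Finite dimension.* Let $N=nk$. We first prove a bound that remains valid when roots collide. If $P$ is any real monic polynomial of degree $n$ and $|P|\le\delta$ on a compact set $J\subset\mathbb R$, then

$$\int_{J^N}\Delta(x)^2dx\le N!\,(4n+4)^N\delta^{N^2/n}. \tag{16}$$

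We may assume that $J$ has positive measure. Choose $\xi_1,\dots,\xi_n\in J$ maximizing $|\Delta(\xi)|$. Let $W=\prod_i(x-\xi_i)$, and let $\ell_i=W/[(x-\xi_i)W'(\xi_i)]$ be the Lagrange polynomials. Maximality gives $|\ell_i|\le1$ on $J$. The identity $P-W=\sum_iP(\xi_i)\ell_i$ then gives $|W|\le(n+1)\delta$ on $J$. Combining the two resulting bounds on $\ell_i$, we find

$$\int_J\ell_i^2\,dx\le\frac{4(n+1)\delta}{|W'(\xi_i)|}.$$

The left side of (16) is $N!$ times the Gram determinant of $1,x,\dots,x^{N-1}$ in $L^2(J)$. This determinant is $\Delta(\xi)^{2k}=\prod_i|W'(\xi_i)|^k$ times the Gram determinant of the basis $\ell_iP^j$ with $0\le j<k$. Hadamard's inequality now gives (16).

Take $x$ with density proportional to $\Delta(x)^2$ on the solid simplex $\mathcal T=\{x_i\ge0,\ m_1\le1\}$. Then $\lambda=x/(Nm_1)$ has the Haar Schmidt law and is independent of $m_1$. We keep the notation $F_n$ for the normalized spectrum.

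Let $\mathbf a\in\mathbb R^r$ be the lower coefficients of $p$. The function $N^{-1}\sum_iP(x_i)$ is quadratic in $\mathbf a$, with minimum $m_1^nF_n$ and matrix $\mathsf H=(m_{i+j+\alpha})_{0\le i,j<r}$. Its sublevel sets are ellipsoids. For a positive continuous symmetric function $h(\lambda)$, their volume formula gives

$$\big\langle h\,(f-F_n)_+^{r/2}\big\rangle\ \propto\int_{\mathbb R^r}d\mathbf a\int_{\mathcal T}h\,\sqrt{\det\mathsf H}\;\mathbf 1\Big\{\sum_iP(x_i)\le Nfm_1^n\Big\}\Delta(x)^2dx , \tag{17}$$

with a constant independent of $h$ and $f$.

To dominate the inner integral, replace every root of $p$ of modulus above $2N$ by zero. The resulting real monic polynomial $\tilde p$ satisfies $|\tilde p|\le C|p|/(1+|\mathbf a|)$ on $[0,N]$. Applying (16) to $x^\alpha\tilde p^2$ bounds the inner integral by

$$Cf^{N^2/n}(1+|\mathbf a|)^{-2N^2/n}.$$

Since $2N^2/n>r$, we may divide (17) by $f^{N^2/n}$ and take the limit at fixed $\mathbf a$.

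For almost every $\mathbf a$, the roots of $p$ are simple and nonzero. As $f\to0$, the $x_i$ gather at the nonnegative roots of $P$. Suppose $k_l$ of them lie within $O(\sqrt f)$ of the positive root $y_l$, and $k_0$ lie within $O(f)$ of the origin, with $k_0=0$ if $\alpha=0$. This pattern contributes $O(f^{k_0^2+\sum_lk_l^2/2})$. By the Cauchy–Schwarz inequality the exponent is at least $N^2/n$. Equality holds only if all $r$ roots are positive, $k_l=2k$, and $k_0=\alpha k$.

In that case, rescale the coordinates near $y_l$ by $[f/(y_l^\alpha p'(y_l)^2)]^{1/2}$ and those near the origin by $f/p(0)^2$. The interactions between clusters and these scale factors combine to $f^{N^2/n}$ times

$$|\Delta(y)|^{8k^2}\prod_ly_l^{4\alpha k^2}\ \prod_l\big(y_l^\alpha p'(y_l)^2\big)^{-2k^2}\ |p(0)|^{-2\alpha k^2}=1 .$$

This exact cancellation is what leaves the levels $y_l$ free to fluctuate.

Now $m_1\to b=\frac2n\sum_ly_l$. By homogeneity, the integral over the rescaled coordinates is a positive constant times $b^{N^2}\mathbf 1\{b<1\}$, apart from the null set $b=1$. Also $\det\mathsf H\to(2/n)^r\Delta(y)^2\prod_ly_l^\alpha$ and $d\mathbf a=|\Delta(y)|\,dy$. Therefore (17) is asymptotic to a constant times

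$$f^{N^2/n}\int_{y_l>0,\ b<1}h\;b^{N^2}\Delta(y)^2\prod_ly_l^{\alpha/2}\,dy ,$$

where $h$ is evaluated at the spectrum in (E) with $\pi_l=y_l/\sum_jy_j$. Integrating out $b$ leaves the average $\bar h$ of $h$ under (8).

A Laplace transform in $f$ gives $\langle h\,e^{-sF_n}\rangle\sim C'\bar h\,s^{r/2-N^2/n}$ as $s\to\infty$. Karamata's Tauberian theorem [18] then gives $\langle h\,\mathbf 1\{F_n\le f\}\rangle\sim C\bar h\,f^{N^2/n-r/2}$, with $C$ independent of $h$. This proves (E).

To sum up, the left-tail transition of the purity is the first member of an infinite sequence of third-order transitions, located at $F_n=2^{-n}$. Below each of them the eigenvalues are shared among the bands in multiples of $1/n$. For the antiflatness this selects an effective Schmidt rank $2N/3$, and for $n\ge4$ it leaves a continuum of optimal spectra. Two questions remain open for $n\ge4$: the closed form of $\Phi_n$ between $2^{-n}$ and $1$, and the limiting law on the family (4) when $N\to\infty$ at fixed $f$.

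---

[1] E. Tirrito et al., Phys. Rev. A **109**, L040401 (2024).

[2] B. Jasser, D. Iannotti and A. Hamma, arXiv:2605.21664.

[3] D. N. Page, Phys. Rev. Lett. **71**, 1291 (1993).

[4] C. Nadal, S. N. Majumdar and M. Vergassola, Phys. Rev. Lett. **104**, 110501 (2010); arXiv:0911.2844.

[5] C. Nadal, S. N. Majumdar and M. Vergassola, J. Stat. Phys. **142**, 403 (2011).

[6] K. Życzkowski and H.-J. Sommers, J. Phys. A **34**, 7111 (2001).

[7] S. Karlin and W. J. Studden, *Tchebycheff Systems* (Interscience, New York, 1966).

[8] P. Facchi et al., Phys. Rev. Lett. **101**, 050502 (2008); A. De Pasquale et al., Phys. Rev. A **81**, 052324 (2010).

[9] P. Facchi, G. Parisi, S. Pascazio, A. Scardicchio and K. Yuasa, J. Phys. A **52**, 414002 (2019).

[10] L. Zhang, S.-X. Zhang, H. Fan and S. Liu, arXiv:2607.09875.

[11] F. Hiai and D. Petz, *The Semicircle Law, Free Random Variables and Entropy* (AMS, Providence, 2000), Ch. 5; G. Ben Arous and A. Guionnet, Probab. Theory Relat. Fields **108**, 517 (1997).

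[12] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields* (Springer, Berlin, 1997); N. S. Landkof, *Foundations of Modern Potential Theory* (Springer, Berlin, 1972).

[13] J. S. Geronimo and W. Van Assche, Trans. Amer. Math. Soc. **308**, 559 (1988).

[14] L. Pastur and M. Shcherbina, *Eigenvalue Distribution of Large Random Matrices* (AMS, Providence, 2011), Sec. 11.2; C. Charlier, B. Fahs, C. Webb and M. D. Wong, arXiv:2111.08395.

[15] A. Baernstein II, R. S. Laugesen and I. E. Pritsker, Pure Appl. Math. Q. **7**, 51 (2011).

[16] C. Borell, Invent. Math. **30**, 207 (1975); M. Ledoux, *Isoperimetry and Gaussian Analysis*, in Lecture Notes in Math. **1648** (Springer, Berlin, 1996).

[17] F. Augeri, Ann. Inst. H. Poincaré Probab. Statist. **54**, 2239 (2018).

[18] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II (Wiley, New York, 1971), Sec. XIII.5.
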